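# The equality constrained indefinite least squares problem: componentwise backward stability and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized method for the equality constrained indefinite least squares problem whose output always satisfies the normal equations of a problem obtained by small relative changes in the individual data entries. The method uses only the working precision, in the standard model without overflow or underflow. If $N$ is the sum of the dimensions, the backward error is at most a polynomial in $N$ times the unit roundoff, provided that this product is small. The expected number of operations is $O(N^7)$, whatever the data and the precision. The output minimizes the perturbed problem if the usual rank and definiteness conditions survive perturbations of this size. If the data are known only to be a rounding of data satisfying those conditions, we show that finding such a minimizer is NP-hard. The method also solves any nonsingular symmetric linear system with a small symmetric componentwise backward error. The stability guarantee strengthens the normwise ones of Bojanczyk, Higham, and Patel and of Mastronardi and Van Dooren, at a higher operation count.

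*AMS subject classification:* 65F20, 65F05, 65G50.

*Key words:* indefinite least squares, equality constraints, componentwise backward error, symmetric indefinite system, diagonal pivoting, scaling, parametric search.

## 1 Introduction.

Given $A\in\mathbb R^{(p+q)\times n}$, $B\in\mathbb R^{s\times n}$, vectors $b$ and $d$, and $J=\operatorname{diag}(-I_q,I_p)$, consider

$$\text{ILSE}:\qquad \min_x\,(b-Ax)^TJ(b-Ax)\quad\text{subject to } Bx=d. \tag{1.1}$$

There is a unique minimizer when

$$\operatorname{rank}(B)=s,\qquad A^TJA \text{ is positive definite on } \operatorname{null}(B). \tag{1.2}$$

It is determined by the normal equations, which form a nonsingular symmetric system of order $N=p+q+n+s\ge2$:

$$\begin{bmatrix}0&0&B\\0&J&A\\B^T&A^T&0\end{bmatrix}\begin{bmatrix}\lambda\\Jr\\x\end{bmatrix}=\begin{bmatrix}d\\b\\0\end{bmatrix}. \tag{1.3}$$

Bojanczyk, Higham, and Patel [2] proposed two methods for (1.1). Their GQR-Cholesky method, which extends that of Chandrasekaran, Gu, and Sayed [4], returns a vector close to the solution of a nearby problem [2, Thm. 3.1]. They proved their GHQR method forward stable under an attainability assumption [2, Thm. 4.3], which Grcar [6] later showed can fail. Mastronardi and Van Dooren [10] gave a method whose output is itself the solution of a nearby ILSE problem.

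These results are all normwise. They allow zero entries to be filled in and small entries to be lost, and so do not guarantee the accuracy warranted by the componentwise condition numbers of the problem [19].

For linear systems, a small componentwise backward error can be obtained by a scaling that depends on the solution [15] or, under hypotheses on conditioning and scaling, by iterative refinement [16], [1]. Applied to (1.3), these techniques perturb the two copies of $A$ and of $B$ differently, so the perturbed system does not represent an ILSE problem. The distinction matters, because the symmetric componentwise backward error [8] can be arbitrarily larger than the unstructured one [13]. Symmetry can be retained for diagonally dominant matrices [17] and H-matrices [7], but (1.3) is not of this kind.

We use the standard model [9, Sec. 2.2]. Each arithmetic operation and square root has relative error at most $u$, comparisons are exact, and overflow and underflow do not occur. We also assume a source of independent uniform random numbers. Absolute values and inequalities between arrays are entrywise.

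**THEOREM 1.1.** *There are a polynomial $c$ and a randomized algorithm with the following properties. If* (1.2) *holds and $c(N)u\le1$, the algorithm terminates after an expected $O(N^7)$ operations, with an absolute implied constant. Its output $\widehat x$ always satisfies the normal equations for data $A+\Delta A$, $B+\Delta B$, $b+\Delta b$, $d$, where*

$$|\Delta A|\le c(N)u|A|,\qquad |\Delta B|\le c(N)u|B|,\qquad |\Delta b|\le c(N)u|b|. \tag{1.4}$$

*If* (1.2) *persists under all perturbations* (1.4)*, or if $q=0$, then $\widehat x$ is an exact minimizer of the perturbed problem.*

Persistence of (1.2) is the componentwise, and hence weaker, form of the assumption in [2, Sec. 2]. The bounds (1.4) imply normwise, row-wise and columnwise bounds under every scaling. They also give, to first order, the sharp forward error bound [2, (2.9)] and its componentwise counterparts.

To state the underlying result, call $m_{ij}$ $(i\le j)$ and $f_i$ the *data* of a symmetric system $Mz=f$. An *$\eta$-neighbour* is a symmetric system obtained by changing each datum by a relative amount at most $\eta$.

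**THEOREM 1.2.** *There are a polynomial $c_0$ and a randomized algorithm which, given a nonsingular symmetric system of order $N\ge2$ with $c_0(N)u\le1$, returns the exact solution of a $c_0(N)u$-neighbour after an expected $O(N^7)$ operations.*

PROOF OF THEOREM 1.1. Apply Theorem 1.2 to (1.3). The neighbour has the same zero blocks, while $J$ and $d$ become $D_1JD_1$ and $D_0d$, with $D_0$ and $D_1$ diagonal and equal to $I+O(c_0u)$. Congruence by $\operatorname{diag}(D_0^{-1},D_1^{-1},I)$ restores $J$ and $d$ and leaves the last block of the solution unchanged. This gives (1.4). A stationary point is a minimizer when the objective is convex on the feasible set. □

Rounding a solution computed in multiple precision would also give (1.4), but the number of digits needed depends on the data. In Theorem 1.1 neither the precision nor the expected operation count does. The result is primarily theoretical: $c$ has high degree, the algorithm needs a wide exponent range, and its cost is far above that of the methods in [2].

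Section 2 gives a criterion for a small symmetric backward error. Section 3 describes a deterministic method that meets the criterion when the magnitudes of the solution entries are known. Section 4 finds those magnitudes and proves Theorem 1.2. Section 5 shows that the methods of [2] do not satisfy (1.4), and that finding a minimizer from rounded data is NP-hard.

## 2 Perturbation theory.

Systems in this section and the next are symmetric and have order at most $N$. Unmarked norms are 2-norms. A *sign matrix* is $\Sigma=\operatorname{diag}(\sigma)$ with $\sigma_i\in\{0,1,-1\}$. Define

$$\omega(\Sigma)=\max\bigl(\{|m_{ij}|:\sigma_i+\sigma_j\ne0\}\cup\{|f_i|:\sigma_i\ne0\}\cup\{0\}\bigr).$$

The first lemma plays the role of the Oettli–Prager criterion [12]. Its proof selects a basis of maximum weight, a device used for equilibrium systems by Vavasis [18].

**LEMMA 2.1.** *Let $\rho\ge1$ and $|z_i|\ge1/\rho$ for all $i$. If*

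$$|z^T\Sigma(f-Mz)|\le\gamma\,\omega(\Sigma)$$

*for every sign matrix, then $z$ solves a $\gamma\rho^2$-neighbour.*

PROOF. Associate the vector $e_i+e_j$ with each nonzero $m_{ij}$, $i<j$, and $e_i$ with each nonzero $m_{ii}$ or $f_i$. Then $\omega(\Sigma)$ is the largest modulus of a datum whose vector is not orthogonal to $\sigma$.

The orthogonal complement of any collection of these vectors is spanned by vectors with entries $0,\pm1$. Indeed, on each connected component of the graph of equations $\sigma_i=-\sigma_j$, one entry determines the others up to sign.

Let $h=\operatorname{diag}(z)(f-Mz)$. The hypothesis for those $\Sigma$ with $\omega(\Sigma)=0$ shows that $h$ lies in the span of the associated vectors. Scan the nonzero data in order of nonincreasing modulus, keeping each vector that is independent of those already kept. This gives a basis $a_l$, belonging to data of moduli $w_l$. Write $h=\sum h_la_l$.

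For each $l$ there is a sign vector $\sigma$ that is orthogonal to the other basis vectors but not to $a_l$. Since $\sigma^Ta_l$ is an integer, $|h_l|\le|\sigma^Th|$. Every datum of modulus greater than $w_l$ has its vector in the span of earlier basis vectors, so $\omega(\Sigma)\le w_l$. Hence $|h_l|\le\gamma w_l$.

Changing the $l$th basic datum by $\delta$ changes $h$ by $\pm\delta a_l$ times one of $z_iz_j$, $z_i^2$, $z_i$. Thus a change with $|\delta|\le\gamma\rho^2w_l$ cancels the term $h_la_l$. □

Call a pair $(H,h)$, with $H$ not necessarily symmetric, *$\gamma$-admissible* for $(M,f)$ if

$$\|\Sigma H+H^T\Sigma\|+\|\Sigma h\|\le\gamma\,\omega(\Sigma)\quad\text{for all sign matrices }\Sigma .$$

For such a pair, Lemma 2.1 and the identity $2v^T\Sigma Hv=v^T(\Sigma H+H^T\Sigma)v$ give

$$(M+H)v=f+h,\ \ \rho^{-1}\le|v_i|\le\rho\ \ \Longrightarrow\ \ v\text{ solves an }N\rho^4\gamma\text{-neighbour}. \tag{2.1}$$

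Call a system with solution $z$ *$\eta$-stable* if $z$ has no zero entry and every $\eta$-neighbour is nonsingular, with solution $z'$ satisfying $|z'-z|\le|z|/40$.

**LEMMA 2.2.** *Let $Mz=f$ be $\eta$-stable, with $2/\rho\le|z_i|\le\rho/2$. Let $(H,h)$ be $\gamma$-admissible, with $N\rho^4\gamma\le\eta$. Then $M+H$ is nonsingular and $|(M+H)^{-1}(f+h)-z|\le|z|/40$.*

PROOF. Let $\mathcal B=\{v:|v-z|\le|z|/2\}$. Consider the set of $t\in[0,1]$ for which $(M+tH)v=f+th$ has a solution in $\mathcal B$. It is closed and contains $0$.

By (2.1) and stability, each such solution satisfies $|v-z|\le|z|/40$. The matrix $M+tH$ is then nonsingular, since otherwise a line of solutions would reach the boundary of $\mathcal B$. The set is therefore also open in $[0,1]$, and so contains $1$. □

We will obtain stability by a random perturbation. Cheung and Cucker [5] showed that such perturbations control componentwise condition numbers. We need a bound over a whole neighbourhood. Write $\nabla^jP$ for the vector of all ordered partial derivatives of $P$ of order $j$.

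**LEMMA 2.3.** *Let $P\not\equiv0$ be a real polynomial in $L$ variables, of total degree at most $N$ and degree at most $2$ in each variable. Let $\xi$ be uniform on $[-1,1]^L$ and let $r>0$. With probability at least $1-4LNr$,*

$$\|\nabla^jP(\xi)\|\le(4\sqrt L/r)^j|P(\xi)|,\qquad 0\le j\le N. \tag{2.2}$$

*In that case $P(\xi)\ne0$ and, for all $h$,*

$$|P(\xi+h)-P(\xi)|\le\bigl(e^{4L\|h\|_\infty/r}-1\bigr)|P(\xi)|. \tag{2.3}$$

PROOF. Fix $j<N$ and all variables but one, and let $v(t)$ be $\nabla^jP$ as a function of the remaining variable. Unless $v\equiv0$, the polynomial $\|v(t)\|^2$ has at most four complex zeros. With probability at least $1-4r$, the point $t$ is at distance at least $r$ from all of them, and then $\|v(t\pm r)\|\le4\|v(t)\|$. Since $v$ is quadratic,

$$\|v'(t)\|=\frac{\|v(t+r)-v(t-r)\|}{2r}\le\frac4r\|v(t)\|.$$

A union bound over the variables and over $j$ gives $\|\nabla^{j+1}P\|\le(4\sqrt L/r)\|\nabla^jP\|$ for all $j<N$, and hence (2.2). Taylor's formula gives the rest. □

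## 3 The scaled pivoting method.

We modify the diagonal pivoting method of Bunch and Parlett [3] by inserting rotations that make the multipliers small. Let $0<\theta\le1/4$.

**ALGORITHM 3.1.** *This algorithm solves a symmetric system $Mz=f$. Each transformation $T$ replaces $(M,f)$ by $(T^TMT,T^Tf)$, with only one triangle of the matrix computed. Initially all indices are active.*

1. Choose as pivot an entry $m_{kl}$ of largest modulus in the active submatrix. If it is zero, report breakdown.
2. While some active entry of column $k$ or $l$, other than $m_{kl}$ and $m_{lk}$, exceeds $\theta|m_{kl}|$ in modulus, name it $m_{il}$, exchanging the names $k,l$ if necessary, and rotate in the plane $(k,i)$:
   - If $k,l,i$ are distinct, use a Givens rotation to annihilate $m_{il}$ against $m_{kl}$.
   - Otherwise, use a Jacobi rotation to diagonalize the principal submatrix on $\{k,i\}$, and move the pivot to its diagonal entry of larger modulus.
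3. Let $P$ be the principal submatrix on $\{k,l\}$, of order one or two. Write the active submatrix as $\begin{bmatrix}P&K^T\\K&R\end{bmatrix}$. Eliminate $K$ by $T=\begin{bmatrix}I&-W^T\\0&I\end{bmatrix}$, where $W=KP^{-1}$ and $P^{-1}$ is formed by the explicit formula. Deactivate $k$ and $l$. If active indices remain, go to step 1.
4. Solve the resulting block diagonal system and apply the transformations in reverse order.

A *step* will mean one rotation or one elimination. Let $T_1,\dots,T_m$ be the exact transformations determined by the stored entries at each step. Define the growth factor

$$\chi=\max_{r\le t}\max\{\|T_r\cdots T_t\|,\ \|(T_r\cdots T_t)^{-1}\|\},$$

with $\chi=1$ if no step is taken.

Following the scaling idea of Skeel [15], for a positive vector $w$ we define $\operatorname{solve}(M,f,w)$ as follows. Put $D_w=\operatorname{diag}(w)$, apply Algorithm 3.1 to $(D_wMD_w,D_wf)$, and multiply the result by $D_w$.

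### 3.1 Error analysis.

The letter $C$ denotes absolute constants.

**THEOREM 3.1.** *There is a constant $C$ such that the following hold when $\gamma=(N\chi/\theta)^Cu\le1$. Algorithm* 3.1 *takes $O(N^3+N^2\theta^{-2}\log N)$ operations. If it breaks down, $M+H$ is singular for some $\gamma$-admissible pair $(H,0)$. Otherwise its output $\widehat z$ satisfies*

$$\|\widehat z-\widetilde z\|\le\gamma\|\widetilde z\|,\qquad (M+H)\widetilde z=f+h,$$

*for some $\gamma$-admissible pair $(H,h)$.*

PROOF. Write $\alpha\lesssim\beta$ for $\alpha\le(N\chi/\theta)^C\beta$. Let $(M_t,f_t)$ be the stored system after step $t$. Let $\Pi_t$ project onto the indices active before that step, and put

$$S_t=\Pi_tM_{t-1}\Pi_t,\qquad g_t=\Pi_tf_{t-1},\qquad \mu_t=\|S_t\|_F.$$

*Number of steps.* A newly chosen pivot has modulus at least $\mu_t/N$. Either kind of exact rotation gives a pivot of modulus at least $(m_{kl}^2+m_{il}^2)^{1/2}$, and the rounding errors are $O(u\mu_t)$. So each rotation increases the ratio of the pivot modulus to $\mu_t$ by a factor at least $1+\theta^2/4$. This ratio stays in $[1/N,1]$, so there are $O(\theta^{-2}\log N)$ rotations per pivot. Each costs $O(N)$ operations. The operation count follows, and $m\lesssim1$.

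At an elimination, the threshold condition gives

$$\|W\|\le2\theta\sqrt N,\qquad \|P^{-1}\|\le2N/\mu_t,\qquad \|P\|\|P^{-1}\|\le2. \tag{3.1}$$

It also excludes cancellation in $\det P$, so the entries of $P^{-1}$ are computed with relative errors $O(u)$.

*Local errors.* For an elimination, let $\overline T_t$ be $T_t$ with $-W^T$ replaced by $|P^{-1}||K^T|$. For a rotation, let it be $T_t$ with its four rotation entries replaced by ones. In both cases $|T_t|,|T_t^{-1}|\le\overline T_t$ and $\|\overline T_t\|\lesssim1$. With the usual formulas for the rotations,

$$M_t=T_t^TM_{t-1}T_t+E_t,\qquad f_t=T_t^Tf_{t-1}+\varphi_t,$$

$$|E_t|\le Cu\,\overline T_t^T|S_t|\overline T_t,\qquad |\varphi_t|\le Cu\,\overline T_t^T|g_t|. \tag{3.2}$$

Here $E_t$ is symmetric, and both errors are supported on the indices that remain active. With $V_t=T_t\Pi_{t+1}$ we have

$$S_{t+1}=V_t^TS_tV_t+E_t,\qquad g_{t+1}=V_t^Tg_t+\varphi_t. \tag{3.3}$$

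Moreover, $V_r\cdots V_t=T_r\cdots T_t\Pi_{t+1}$ has norm at most $\chi$.

We will unroll such recurrences and absorb the errors by the following fact: if $0\le a_t\le\alpha+\beta\sum_{j<t}a_j$ and $m\beta\le1/2$, then $a_t\le2\alpha$. The hidden constants therefore do not compound from step to step. A first application gives

$$\mu_t\le2\chi^2\mu_r,\qquad \|g_t\|\le2\chi\|g_r\|\qquad(r\le t). \tag{3.4}$$

*Two seminorms.* Fix a sign matrix $\Sigma$, and let $\omega=\omega(\Sigma)$ refer to the input system. Put $\|X\|_\pm=\|\Sigma X\pm X\Sigma\|_F$. Both seminorms are monotone functions of $|X|$, and expanding the products gives

$$\begin{aligned}
\|XY\|_-&\le\|X\|_\pm\|Y\|+\|X\|\|Y\|_\pm,\\
\|X^TYX\|_+&\le\|X\|^2\|Y\|_++2\|X\|\|Y\|\|X\|_-,\\
\|P^{-1}\|_+&\le\|P^{-1}\|^2\|P\|_+.
\end{aligned}\tag{3.5}$$

In the first line the same sign is taken in both terms. We claim that

$$\|\overline T_t\|_-\lesssim\|S_t\|_+/\mu_t. \tag{3.6}$$

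For an elimination this follows from (3.1) and (3.5). For a rotation with $\sigma_k=\sigma_i$ the left side vanishes. If $\sigma_k\ne\sigma_i$, then $\sigma_k+\sigma_l$ or $\sigma_i+\sigma_l$ is nonzero, so

$$\|S_t\|_+\ge\min(|m_{kl}|,|m_{il}|)\ge\theta\mu_t/(2N), \tag{3.7}$$

and (3.6) holds again. By (3.2) and (3.5), it follows that $\|E_t\|_+\lesssim u\|S_t\|_+$.

*The active matrices.* For a rotation with $\sigma_k=\sigma_i$, and for every elimination,

$$\Sigma S'+S'\Sigma=V_t^T(\Sigma S_t+S_t\Sigma)V_t,\qquad S'=V_t^TS_tV_t. \tag{3.8}$$

For the rotation this holds because $V_t$ commutes with $\Sigma$. For the elimination, $S_tV_t=S'$, and $V_t^T$ fixes every vector supported on the remaining indices. Hence $V_t^T\Sigma S_tV_t=\Sigma S'$, and we add the transpose.

Let $t_0$ be the first step that is a rotation with $\sigma_k\ne\sigma_i$, with $t_0=\infty$ if there is none. For $t\le t_0$, equations (3.3) and (3.8) give, after absorption,

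$$\|S_t\|_+\le2\chi^2\|M\|_+\le4N\chi^2\omega.$$

For $t>t_0$, (3.4) and (3.7) give $\|S_t\|_+\le2\mu_t\lesssim\mu_{t_0}\lesssim\|S_{t_0}\|_+$. Thus at every step

$$\|S_t\|_+\lesssim\omega,\qquad \|\overline T_t\|_-\lesssim\omega/\mu_t,\qquad \|E_t\|_+\lesssim u\omega. \tag{3.9}$$

*The matrix perturbation.* Put

$$X_t=T_1\cdots T_t,\qquad E=\sum_tX_t^{-T}E_tX_t^{-1},\qquad \varphi=\sum_tX_t^{-T}\varphi_t.$$

Then $M_m=X_m^T(M+E)X_m$ and $f_m=X_m^T(f+\varphi)$. By (3.4) and (3.9),

$$\|X_t^{-1}\|_-\le\chi^2\sum_{r\le t}\|T_r^{-1}\|_-\lesssim\omega/\mu_t. \tag{3.10}$$

Since $\|E_t\|\lesssim u\mu_t$, (3.5) now gives $\|E\|_+\lesssim u\omega$. At a breakdown $M_m$ is singular, so we may take $H=E$.

*The right-hand side.* If there is no breakdown, let $y=M_m^{-1}f_m$ and $\widetilde z=X_my$, so that $(M+E)\widetilde z=f+\varphi$. By (3.1), the block solves have relative normwise error $O(u)$. Each back transformation adds a relative normwise error $\lesssim u$, which the later ones magnify by at most $\chi^2$. Hence $\|\widehat z-\widetilde z\|\lesssim u\|\widetilde z\|$.

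Undoing steps $t,\dots,m$ gives

$$g_t=(T_t\cdots T_m)^{-T}\Pi_tM_my-\sum_{r\ge t}(T_t\cdots T_r)^{-T}\varphi_r.$$

By (3.4), the first term has norm $\lesssim\mu_t\|\widetilde z\|$ and the sum has norm $\lesssim u\|g_t\|$. Therefore $\|g_t\|\lesssim\mu_t\|\widetilde z\|$.

Combining this with (3.2) and (3.9), we obtain

$$\|(\Sigma V_t^T-V_t^T\Sigma)g_t\|\lesssim\omega\|\widetilde z\|,\qquad 
\|\Sigma\varphi_t\|\lesssim u(\|\Sigma g_t\|+\omega\|\widetilde z\|).$$

Now unroll

$$\Sigma g_{t+1}=V_t^T\Sigma g_t+(\Sigma V_t^T-V_t^T\Sigma)g_t+\Sigma\varphi_t,$$

starting from $\|\Sigma f\|\le\sqrt N\omega$. This gives $\|\Sigma g_t\|\lesssim\omega(1+\|\widetilde z\|)$. Using (3.10) and $\|\varphi_t\|\lesssim u\mu_t\|\widetilde z\|$, we conclude that $\|\Sigma\varphi\|\lesssim u\omega(1+\|\widetilde z\|)$.

Finally, set

$$h=\frac{\varphi}{1+\|\widetilde z\|^2},\qquad H=E-h\widetilde z^T.$$

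This pair does not depend on $\Sigma$, is $\gamma$-admissible, and satisfies $(M+H)\widetilde z=f+h$. □

**LEMMA 3.2.** *If $\theta=\sqrt{\ln N}/(2N)$, then $\chi\le N$.*

PROOF. A pivot column of an elimination matrix is a coordinate vector, and later transformations fix it. So each column of $T_r\cdots T_t$ is a product of consecutive matrices $V_j$ applied to a coordinate vector. We have $\|V_j\|\le1$ for a rotation and $\|V_j\|^2\le1+\|W\|^2$ for an elimination. By (3.1), each column has norm at most $(1+4\theta^2N)^{N/2}\le\sqrt N$.

For the inverse product, multiplication on the right by $T_j^{-1}$ preserves the norm of a row vector supported on the indices active after step $j$. So the norm of a row changes only at the step that deactivates its index, and is at most $(1+4\theta^2N)^{1/2}\le\sqrt N$. Taking Frobenius norms completes the proof. □

Two positive vectors are *within a factor $\rho$* if all their entrywise ratios lie in $[1/\rho,\rho]$.

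**COROLLARY 3.3.** *There is a constant $C$ with the following property. Let $\rho\ge2$, let $\chi$ bound the growth factor in $\widehat z=\operatorname{solve}(M,f,w)$, and suppose that $\eta=(N\chi\rho/\theta)^Cu\le1/100$.*

(a) *If $|\widehat z|$ is within a factor $\rho$ of $w$, then $\widehat z$ solves an $\eta$-neighbour.*

(b) *Suppose that $f=(f^++f^-)/2$, that $|f|\le\rho|f^\pm|$, and that both systems $Mz^\pm=f^\pm$ are $\eta$-stable. If $|z^+|$ and $|z^-|$ are within a factor $\rho/2$ of the same positive multiple of $w$, then there is no breakdown and*

$$|\widehat z-M^{-1}f|\le(|z^+|+|z^-|)/40.$$

PROOF. The errors in scaling are symmetric relative changes of size $O(u)$, so they form an $O(Nu)$-admissible pair. Theorem 3.1 therefore holds for the exactly scaled system, with a larger constant. Neighbours and stability are unaffected by exact scaling.

In (a), the scaled output has entries of modulus between $1/(2\rho)$ and $2\rho$. Its difference from $\widetilde z$ is thus entrywise of relative size $O(\sqrt N\rho^2\gamma)$. Apply (2.1) to $\widetilde z$. The remaining difference can be absorbed into the data, since $M'z=f'$ implies $(D^{-1}M'D^{-1})Dz=D^{-1}f'$ for diagonal $D$.

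In (b), multiplying $w$ by a scalar gives a valid execution in the standard model with the same relative errors and the same output. So we may take the multiple to be one. The pair $(H,h)$ is $\rho\gamma$-admissible for both scaled systems. Lemma 2.2 shows that the perturbed matrix is nonsingular, which excludes breakdown, and bounds the errors in the two perturbed solutions. Their average is $\widetilde z$. After unscaling, its error is at most $(|z^+|+|z^-|)/80$, and the difference between $\widetilde z$ and the output is smaller still. □

With $\theta=1/4$ a solve costs $O(N^3)$ operations, though we then have no polynomial bound on $\chi$. Part (a) is an a posteriori test involving no condition number, and $w$ may come from any approximate solution of (1.3).

## 4 The bordering method.

From now on we take

$$\theta=\frac{\sqrt{\ln N}}{2N},\qquad \chi=N,\qquad \Gamma=\frac{8N}{\theta},\qquad \rho=4000N\Gamma.$$

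A solve costs $O(N^4)$ operations, and $\eta$ in Corollary 3.3 is at most a polynomial in $N$ times $u$. Let $\varepsilon$ be $\eta$ times a polynomial in $N$, to be fixed in Section 4.1. By the choice of $c_0$ we may assume that $\varepsilon\le1/100$.

Let $\kappa\ge2$ be such that the nonzero data have moduli in $[1/\kappa,\kappa]$. Put $G=\kappa/u$ and $\Omega=G^{3N}$. These parameters need only be computed approximately.

The method perturbs the data and then works through the leading principal submatrices. For the perturbed $N\times(N+1)$ array $[\,M\ \ f\,]$, let $[\,M_k\ \ c_k\,]$ be its leading $k\times(k+1)$ submatrix, and define

$$y^{(k)}=M_k^{-1}c_k,\qquad g^{(k)}=M_k^{-1}e_k.$$

The vector $g^{(k)}$ is a multiple of $(-y^{(k-1)};1)$. Thus each stage supplies a scaling with which to start the next.

**ALGORITHM 4.1 (BORDERING METHOD).** *This algorithm solves a nonsingular symmetric system.*

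1. Replace each zero datum by $\Omega^{-6}$. Multiply each datum by its own factor $1+\varepsilon\xi$, with the $\xi$ independent and uniform on $[-1,1]$.
2. For $k=1,\dots,N$:
   - (a) Set $\bar g=|\operatorname{solve}(M_k,e_k,(a;1))|$, where $a$ comes from the previous stage and is empty if $k=1$. Set $F=\emptyset$.
   - (b) Repeat $k$ times: compute $\widehat y$ by the search below, choose $j\notin F$ maximizing $|\widehat y_j|/\bar g_j$, set $a_j=|\widehat y_j|$, and add $j$ to $F$.
3. Compute $\widehat z=\operatorname{solve}(M_N,c_N,a)$. Accept it if $|\widehat z|$ is within a factor $8$ of $a$ and each $|\widehat z_j|$ lies in $[0,\Omega^{-5}]\cup[\Omega^{-1},\Omega]$. Otherwise restart from the original data.
4. Replace the entries of modulus at most $\Omega^{-5}$ by zero and return the result.

We also restart if a trial exceeds the $O(N^7)$ operation bound proved below, or if a breakdown or zero divisor occurs outside the tests defined next.

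To describe the search, drop the superscripts $(k)$ and put

$$\tau_*=\max_{j\notin F}\frac{|y_j|}{\bar g_j},\qquad 
w_j(\tau)=\begin{cases}a_j,&j\in F,\\ \tau\bar g_j,&j\notin F.\end{cases}$$

We want to use the scaling $w(\tau_*)$, but $\tau_*$ is unknown.

**The test at $\tau$.** If $8\tau\ge a_j/\bar g_j$ for some $j\in F$, answer yes. Otherwise call $\operatorname{solve}(M_k,c_k+\tau e_k,w(\tau))$. Answer yes if it returns a vector whose modulus is within a factor $8$ of $w(\tau)$, and no in every other case.

Bisection with this test would have a cost depending on the data. We use instead Megiddo's idea of parametric search [11].

**The search.** Simulate $\operatorname{solve}(M_k,c_k,w(\tau_*))$ with $\tau_*$ as a symbol. Let $\iota_j=0$ for $j\in F$ and $\iota_j=1$ otherwise. Entry $(i,j)$ of the scaled matrix is a known coefficient times $\tau_*^{\iota_i+\iota_j}$, and only the coefficient is stored.

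Before choosing each pivot in step 1 of Algorithm 3.1, find the largest coefficient modulus for each of the powers $0,1,2$ in the active submatrix. For each pair of the resulting nonzero monomials, compute the value $t>0$ at which they are equal, and proceed as follows.

- If the test at $t/(40\Gamma)$ answers yes, conclude that $\tau_*\le t/\Gamma$.
- If not, and the test at $4\Gamma t$ answers no, conclude that $\tau_*>\Gamma t$.
- Otherwise, abandon the simulation and return $\widehat y=\operatorname{solve}(M_k,c_k,w(t))$.

If all pairs are decided, one power dominates. Choose the pivot and the rotations using entries of that power only, and perform the rotations and the elimination on all the coefficients. If the simulation reaches the end, return its output.

### 4.1 Error analysis.

We apply Lemma 2.3 to two families of polynomials in the $L\le2N^2$ random variables.

- The first consists of the $k\times k$ minors of $[\,M_k\ \ c_k\,]$, for $1\le k\le N$. None vanishes identically, because all data have been made nonzero.
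- The second consists of the denominator $P_0$ and the numerators $P_1,\dots,P_N$ in Cramer's rule for the perturbed system with its original zeros retained. We omit those that vanish identically. Nonsingularity gives $P_0\not\equiv0$.

There are at most $2N^2$ polynomials. With $r=1/(32N^5)$, they all satisfy (2.2) with probability at least $1/2$. Call the trial *good* in that case.

The stored data, and all relative changes of size $3\eta$ in them, correspond to parameters within $10\eta/\varepsilon$ of $\xi$. The entries of $y^{(k)}$ and $g^{(k)}$ are, up to sign, ratios of minors in the first family, the empty minor being $1$. By (2.3), we can fix $\varepsilon/\eta$ as a polynomial in $N$ so large that $r\varepsilon\ge8\sqrt L\,u$ and every good trial has the following property.

**(S)** *For every $k$, the vectors $y^{(k)}$ and $g^{(k)}$ have no zero entry. Relative changes of at most $3\eta$ in the entries of $M_k$ (made symmetrically), $c_k$ and $e_k$ leave $M_k$ nonsingular and change each entry of these vectors by a relative amount at most $1/(1000N)$.*

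**LEMMA 4.1.** *In a good trial, stage $k$ uses $O(N^2)$ solves and ends with $a$ within a factor $2$ of $|y^{(k)}|$.*

PROOF. Use induction on $k$. By (S) and Corollary 3.3(b) with $f^\pm=e_k$, we have $\bigl|\bar g-|g|\bigr|\le|g|/20$. We show that step 2(b) maintains the invariant

$$|y_j|/2\le a_j\le2|y_j|,\qquad |y_j|\ge\tau_*\bar g_j/2\qquad(j\in F), \tag{4.1}$$

where $\tau_*=0$ once $F$ contains every index.

*The test.* We claim that

$$\text{yes}\ \Longrightarrow\ \tau_*\le40\tau,\qquad\qquad \text{no}\ \Longrightarrow\ \tau<4\tau_*. \tag{4.2}$$

For an immediate yes, (4.1) gives $\tau_*\le4a_j/\bar g_j\le40\tau$. For a yes after a solve, Corollary 3.3(a) and (S) show that the output is $y'+\tau g'$, where $y'$ and $g'$ differ from $y$ and $g$ by relative amounts at most $1/(1000N)$. At an index $j\notin F$ attaining $\tau_*$, the output has modulus at most about $8\tau\bar g_j$. It follows that $\tau_*\le10\tau$.

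Now suppose that $\tau\ge4\tau_*$ and there is no immediate yes. Then $\tau|g_j|\le0.3|y_j|$ on $F$, and $|y_j|\le0.3\tau|g_j|$ off $F$. Hence $|y+\tau g|$ is within a factor $3$ of $w(\tau)$, and the test system is $\eta$-stable by (S). Corollary 3.3(b), with $f^+=f^-$, shows that the answer is yes. This proves (4.2).

*The simulation.* By (4.2), each conclusion drawn about $\tau_*$ is correct. If the simulation is abandoned, then $t$ is within a factor $160\Gamma$ of $\tau_*$.

Suppose that all pairs are decided at some pivot. At $\tau_*$, the largest entry of the dominant power exceeds all entries of other powers by a factor at least $\Gamma/2$. Those other entries therefore have Frobenius norm at most $\theta/4$ times the pivot modulus.

An entry $m_{il}$ of the same power as the pivot $m_{kl}$ has $\iota_i=\iota_k$. The corresponding rotation is independent of $\tau_*$, mixes only entries of equal power, and leaves the power of the pivot unchanged. Such rotations preserve the Frobenius norm of the entries of each power up to rounding, and they increase the pivot modulus. So the entries of other powers never reach the threshold, and ignoring them is consistent with Algorithm 3.1.

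The eliminations, block solves and back transformations likewise add only terms of equal power. The right-hand side has powers $\iota_j$, the scaled solution has powers $-\iota_j$, and the output has power zero. A completed simulation is thus a valid execution of $\operatorname{solve}(M_k,c_k,w(\tau_*))$ in the standard model.

*Accuracy.* In either case, the scaling used for $\widehat y$ is within a factor $200\Gamma$ of

$$v=\max(|y|,\tau_*|g|).$$

Consider the $k+1$ pairs $(\alpha,\beta)$ given by $(|y_j|,|g_j|)$ and $(|e_k^Tc_k|,1)$. Choose $\tau\in[\tau_*,2\tau_*]$ at distance at least $\tau_*/(2N+4)$ from every ratio $\alpha/\beta$. Then

$$|\alpha-\tau\beta|\ge\max(\alpha,\tau\beta)/(9N)$$

for each pair. Put $f^\pm=c_k\pm\tau e_k$ and $z^\pm=y\pm\tau g$. We have

$$v/(9N)\le|z^\pm|\le3v,\qquad |c_k|\le9N|f^\pm|,\qquad |y|+\tau|g|\le18N|z^\pm|.$$

The last inequality and (S) show that both systems are $\eta$-stable. Since $|z^+|+|z^-|\le4v$, Corollary 3.3(b) excludes breakdown and gives $|\widehat y-y|\le v/10$.

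For $j\notin F$ this error is at most $\tau_*\bar g_j/9$. The selected index therefore has $|y_j|\ge\frac34\tau_*\bar g_j$, and $|\widehat y_j|$ is within a factor $2$ of $|y_j|$. Enlarging $F$ cannot increase $\tau_*$, so (4.1) is maintained.

There are $k$ searches, each with at most $k$ pivots and at most six tests per pivot. This gives the count. □

PROOF OF THEOREM 1.2. *A good trial is accepted.* By Lemma 4.1 and Corollary 3.3(b), step 3 gives $|\widehat z-y^{(N)}|\le|y^{(N)}|/20$. So the first acceptance condition holds.

Each $P_j\not\equiv0$ is a form of degree $N$ in the perturbed nonzero data, with integer coefficients. As a polynomial in $\xi$, it therefore has a term of degree $N$ whose coefficient has modulus at least $(\varepsilon/\kappa)^N$. By (2.2), (2.3) and the choice of $\varepsilon$, its value at the stored data satisfies

$$G^{-N}\le|P_j|\le N!\,(2\kappa)^N\le G^N.$$

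Filling in the zeros changes each Cramer determinant by at most $G^N\Omega^{-6}$. Consequently $G^{-2N}/8\le|\widehat z_j|\le8G^{2N}$ if $P_j\not\equiv0$, and $|\widehat z_j|\le4G^{2N}\Omega^{-6}$ otherwise. The second acceptance condition follows.

A good trial uses $O(N^3)$ solves, or $O(N^7)$ operations. Each trial is good with probability at least $1/2$, which proves the expected cost.

*Every accepted trial is correct.* By Corollary 3.3(a), acceptance implies

$$(M'+E)\widehat z=f'+e,$$

where $(M',f')$ is a $2\varepsilon$-neighbour of the original system and the entries of $E$ and $e$ have modulus at most $2\Omega^{-6}$. Let $z^\circ$ be the returned vector and $\mathcal I$ its support. Then

$$\|f'-M'z^\circ\|_\infty=\|E\widehat z-e+M'(\widehat z-z^\circ)\|_\infty\le\Omega^{-4}.$$

Apply Lemma 2.1 to the principal subsystem on $\mathcal I$, with $\Omega$ in place of $\rho$. If $\omega(\Sigma)=0$, the expression to be bounded vanishes identically. Otherwise $\omega(\Sigma)\ge1/(2\kappa)$, and the expression is at most $N\Omega^{-3}$. Symmetric relative changes of size $2N\kappa/\Omega\le u$ therefore make the equations in $\mathcal I$ exact.

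If equation $i\notin\mathcal I$ has a nonzero residual, it contains a nonzero term $f_i'$ or $m_{ij}'z_j^\circ$. That term has modulus at least $1/(2\kappa\Omega)$, so a relative change of at most $u$ in its datum removes the residual. The matching change in $m'_{ji}$ affects no other equation, because $z_i^\circ=0$.

Thus $z^\circ$ solves a $3\varepsilon$-neighbour of the original system. □

## 5 An example and a hardness result.

We have not run numerical experiments, but a small example separates (1.4) from the guarantees of [2]. Take

$$J=\begin{bmatrix}-1&0\\0&1\end{bmatrix},\quad A=\begin{bmatrix}1/2&0\\1&0\end{bmatrix},\quad b=u^2\begin{bmatrix}1/2\\1\end{bmatrix},\quad B=[\,1\ \ 1\,],\quad d=1.$$

The solution has $x_1=u^2$, and relative changes of at most $1/10$ in the data keep $x_1$ in $[u^2/2,2u^2]$.

Both methods of [2] end by forming $x=Qy$, where $y_1$ and the entries of $Q$ have modulus about $1/\sqrt2$. In binary arithmetic without fused operations, $\widehat x_1$ is then the rounded sum of two floating point numbers, one of modulus at least $1/4$. It is either zero or at least $u/4$ in modulus. For small $u$, both methods therefore have componentwise backward error at least $1/10$ on this well conditioned problem.

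We turn to the hypothesis in the last sentence of Theorem 1.1. One might hope that it would be enough for (1.2) to hold before the data were rounded. For $q=0$ stationary points are always minimizers, but the indefinite case is different. Here a neighbour of an ILSE problem is defined by relative changes in the entries of $A,B,b,d$.

**THEOREM 5.1.** *Fix a polynomial $\pi$ with $\pi(N)\ge1$. The following search problem is NP-hard. The input is a power of two $u<1$ and an ILSE problem with dyadic rational data, some $u$-neighbour of which is promised to satisfy* (1.2)*. The output is a rational minimizer of some $\pi(N)u$-neighbour.*

PROOF. We reduce from positive one-in-three satisfiability, which is NP-complete [14]. Its instances ask for $t\in\{0,1\}^k$ with $t_i+t_j+t_l=1$ for each of a list of triples of distinct indices.

Start with base variables $x_0,x_1,\dots,x_k,x_1',\dots,x_k'$. Every further variable is defined from earlier ones by one homogeneous constraint. Hence $B$ has full row rank in each neighbour considered, and on its null space every variable is a linear form in the base variables.

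A signed sum of variables is defined by one constraint. The notation $\langle x\rangle$ denotes a new variable $y$, defined with an auxiliary variable $\bar x$ by

$$\bar x-x=0,\qquad uy+\bar x-x=0.$$

Each occurrence of this notation uses new variables. Put $\varepsilon=\pi(N)u$, which will be small. In an $\varepsilon$-neighbour we have $y=tx$ for a multiplier with $|t|\le T:=10\pi(N)$. Changing the last coefficient from $-1$ to $-(1+tu)$ produces any desired $t\in[0,1]$ within a $u$-neighbour.

Define $v=\sum_{j=1}^k\langle x_j\rangle$ and $v'=x_0+\sum_{j=1}^k\langle x_j'\rangle$, with multipliers $t_j$ and $t_j'$. Let $R(\cdots)$ be the sum of $\langle x\rangle$ over the base variables $x$ not listed. Introduce the following check variables, the middle two for each $i$ and the last for each triple:

$$\begin{aligned}
&v+v'-x_0-\textstyle\sum_{j=1}^k\langle x_j+x_j'\rangle,\\
&v+\langle v'\rangle-\langle x_0+x_i+x_i'\rangle-R(x_0,x_i,x_i'),\\
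&v+\langle x_0\rangle-\langle x_0+x_i\rangle-R(x_0,x_i),\\
&v-x_i-\langle x_j-x_i\rangle-\langle x_l-x_i\rangle-R(x_i,x_j,x_l).
\end{aligned}$$

Let $\zeta_i$ be the multiplier of $\langle x_0\rangle$ in the third line. If the sum constraints are unperturbed, comparison of coefficients shows that the vanishing of these four kinds of form implies, respectively,

$$t_j'=t_j,\qquad t_it_i'=t_i,\qquad \zeta_i=t_i,\qquad t_i+t_j+t_l=1. \tag{5.1}$$

Conversely, a satisfying assignment gives multipliers in $\{0,1\}$ for which all the checks vanish identically. Take as objective

$$(1-x_0)^2+\sum_{j=1}^k\bigl(x_j^2+x_j'^2\bigr)-u^{-2}\sum_{\text{checks }\psi}\psi^2,$$

with one row of $A$ per square. A satisfiable instance then fulfils the promise. The order $N$ is polynomial in the size of the instance and is independent of $u$.

Suppose that $\widehat x$ minimizes an $\varepsilon$-neighbour. The matrix $Q$ of its quadratic part, expressed in the base variables, must be positive semidefinite. Hence every coefficient of every check form has modulus at most $2u$.

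Each such coefficient is a sum of a bounded number of terms. Each term is, up to sign, a product of at most two multipliers and a factor $1+O(\varepsilon)$ from the perturbed sums. So the equations (5.1) hold with errors $O(\varepsilon T^3)$, as does $t_i^2=t_i$. Choose $u$ to be a power of two of order $\pi(N)^{-4}$, with a sufficiently small constant. Rounding the $\zeta_i$ to the nearest integers then gives a satisfying assignment.

It remains to recover the $\zeta_i$. The base part $z$ of $\widehat x$ satisfies $Qz=\beta e_0$ with $\beta>0$. Since $Q$ is positive semidefinite and $Qz\ne0$, we have $\beta\widehat x_0=z^TQz>0$. Thus $\zeta_i$ is the ratio of the corresponding entry $\langle x_0\rangle$ of $\widehat x$ to $\widehat x_0$.

A polynomial time algorithm for the search problem would therefore decide satisfiability: run it for its allotted time and check the recovered assignment. □

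One case lies between Theorems 1.1 and 5.1, namely stored data that satisfy (1.2) but lose it under some perturbation (1.4). For these our method still returns an exact stationary point of a componentwise nearby problem. We have not determined whether a minimizer can be obtained there with an operation count depending only on $N$.
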